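# TWINS: (Trust a point With Implausibly Near Samples) and the price of an unknown noise level in streams with drift and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sankararaman et al. (2022) cast streaming anomaly detection as tracking a drifting mean, with regret counted on uncorrupted rounds. They asked whether this can be done without knowing the noise level, and with little memory. We answer both questions for light-tailed, anti-concentrated noise and a mean in a known convex set of diameter $D$. With drift $\Phi$, $\Upsilon$ outliers and Gaussian noise of unknown, time-varying covariance, our algorithm TWINS stores about $M$ vectors. Up to logarithmic factors, it attains the known-variance regret plus
$$D+\Phi+\sqrt{D\Upsilon\Phi}+D\Upsilon/M .$$
For noise with small-ball exponent $\alpha\ge1$, the square root becomes $(D\Upsilon)^{1/(\alpha+1)}\Phi^{\alpha/(\alpha+1)}$. We prove matching lower bounds for algorithms that are nearly optimal on constant-mean streams. They apply once $\Upsilon$ exceeds a polylogarithmic threshold, or about $\sqrt T$ on $T$ rounds if near-optimality is required only at a constant noise level. The memory term is tight in fixed dimension. With a known noise level, polylogarithmic memory suffices and the regret does not depend on $D$. With an unknown level, drift and outliers multiply, and polynomial memory can be necessary.

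## 1. Introduction

A streaming anomaly detector needs a baseline, and a scale that says how far from the baseline is too far. In monitoring applications neither is supplied. Both change over time, and both must be learned from data that contain the anomalies themselves.

Sankararaman et al. (2022) formalized the learning of the baseline. In each round the algorithm sees a sample and then estimates the current mean. An adversary replaces some samples, and loss is counted only on the others. Their analysis assumes a known noise level. They leave open the case of an unknown level (their Section 6.7), constant work per round (Section 7.3), and the trade-off between memory and accuracy (Section 10).

We show that these questions are linked. With a known level $\sigma$, the current sample protects the algorithm. If the sample is clean, it lies within about $\sigma$ of the mean, and otherwise the round does not count. With an unknown level, a burst of outliers can imitate a rise in the noise. The algorithm then averages the burst and misplaces every clean point inside it. The clean points give themselves away only by lying close to one another. Drift moves them apart, and limited memory prevents the algorithm from comparing them.

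### 1.1. Desiderata of online algorithms

We seek one algorithm that is:

1. **Competitive:** its regret on a stationary stream is about $\sigma\sqrt T$.
2. **Adaptive and robust:** it is told neither the drift nor the number of outliers.
3. **Self-calibrating:** it is not told the noise level, which may change.
4. **Streaming:** it works within a given memory budget.

### 1.2. Main Contributions

- For light-tailed noise with small-ball exponent $\alpha\ge1$, the deterministic algorithm TWINS has the regret stated in the abstract (Theorem 6.2). The adversary may see the entire stream in advance, and the bound has no explicit dependence on the dimension.
- Every competitive algorithm pays $D+(D\Upsilon)^{1/(\alpha+1)}\Phi^{\alpha/(\alpha+1)}$, for integer $\alpha$, $\Phi\le D\Upsilon$ and $\Upsilon$ above the stated thresholds (Theorem 4.2). This holds even when the true noise is Gaussian with constant covariance.
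- Under the same thresholds, a competitive algorithm with $b$ bits of memory pays about $D\Upsilon/b$ even without drift (Theorem 4.3). For a known noise level, polylogarithmic memory and time per coordinate suffice (Theorem 6.1).
- For Gaussian streams in fixed dimension, these results determine the optimal regret jointly in all parameters, up to logarithms, over the range given in Corollary 6.3.

## 2. Related Work

**Online robust estimation.** The model and the use of the current sample as a reference are due to Sankararaman et al. (2022). Sankararaman and Narayanaswamy (2023) analyze clipped SGD, which allows heavy tails and needs no distributional knowledge. Its corruption term grows with the diameter. In online convex optimization, van Erven et al. (2021) pay a multiple of the diameter per outlier, and Zhang and Cutkosky (2025) replace the diameter by the norm of the comparator. Remark 4.5 shows that a cost of $D$ per outlier is unavoidable for discrete noise. We get below it by using anti-concentration.

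**Drift without outliers.** Baby and Wang (2019) track sequences of bounded variation at a known noise level, and suggest a median estimate otherwise. Gafni et al. (2026) observe the sensitivity of change tracking to a misspecified variance and leave it for future work. Our window selection is the method of Lepski (1990). Related rules appear in Bifet and Gavaldà (2007) and Mazzetto and Upfal (2023).

**Techniques.** Counting close neighbours is a classical outlier test (Knorr and Ng, 1998). We use it to find points that are more crowded than the apparent noise allows. Our first lower bound threads a short path through random points, as in Hammersley (1972) and Arias-Castro et al. (2005). Trading accuracy under one model against error under another follows Brown and Low (1996). The memory bound uses superadditivity of information, as in Bar-Yossef et al. (2004).

## 3. Problem Setting

### 3.1. Notations and Definitions

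Let $\Theta\subset\mathbb R^d$ be closed and convex with diameter $D>0$, and let $T\ge3$. Norms are Euclidean.

**Definition 3.1** (Noise class). For $\alpha,\kappa\ge1$, the class $\mathcal F(\alpha,\kappa)$ consists of the centered random vectors $\xi$ such that, for all $u>0$,
$$\mathbb P(\|\xi\|>u)\le4e^{-u},\qquad \sup_x\mathbb P(\|\xi-x\|\le u)\le(\kappa u)^\alpha .$$

**Definition 3.2** (Corrupted stream). The benign stream is $\widetilde X_t=\mu_t+\sigma_t\xi_t$. The means $\mu_t\in\Theta$ and *levels* $\sigma_t\ge0$ are deterministic. The $\xi_t\in\mathcal F(\alpha,\kappa)$ are independent, and need not be identically distributed. The observed stream is $X_t=\widetilde X_t+c_t$, with at most $\Upsilon\le T$ nonzero $c_t$. Round $t$ is *clean* if $c_t=0$.

**Lemma 3.3.** *A centered Gaussian with covariance $\Sigma$, $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le1/\alpha$ belongs to $\mathcal F(\alpha,\sqrt e)$.*

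Thus every Gaussian stream is covered with $\alpha=1$ and $\sigma_t^2=\operatorname{tr}\operatorname{Cov}(\widetilde X_t)$. Isotropic Gaussian streams are covered with $\alpha=d$.

### 3.2. A sequential interaction protocol

The algorithm knows $T,\Theta,\alpha,\kappa$. In round $t$ it observes $X_t$ and outputs $\theta_t$, which defines the anomaly score $\|X_t-\theta_t\|$. It receives no feedback. It has *$b$ bits of memory* if its output and next state are functions of $t$, $X_t$, a $b$-bit state, and a random seed that is stored for free.

### 3.3. Performance Measure

The regret is
$$R_T=\sup_{\mathbf c:\ \|\mathbf c\|_0\le\Upsilon}\ \sum_{t=1}^T\mathbf 1(c_t=0)\,\|\theta_t-\mu_t\| .$$
Put $\varphi_t=\|\mu_t-\mu_{t-1}\|+|\sigma_t-\sigma_{t-1}|$ for $t\ge2$, and $\varphi_t=0$ for $t\le1$. Define
$$\Phi=\sum_t\varphi_t,\qquad \sigma=\max_t\sigma_t,\qquad \bar\sigma=\frac1T\sum_t\sigma_t,\qquad \Gamma=\bar\sigma\sqrt T+(\bar\sigma T)^{2/3}\Phi^{1/3}+\Phi .$$
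For a fixed covariance, $\Phi$ is the path length of the mean. In all cases $\sigma\le\bar\sigma+\Phi$.

For a failure probability $\delta\in(0,1)$, let $L=\lceil\max\{3\kappa,\,200\log(T/\delta)\}\rceil$. We write $x\lesssim y$ for $x\le CL^Cy$. The constants $C,C_0,c_0>0$ are absolute.

### 3.4. Formalizing the desiderata

The rule $\theta_t=X_t$ is unaffected by outliers, but it never learns. A lower bound must therefore assume that the algorithm averages when it should. In the next definition and in Section 4, $\Theta$ is the ball of diameter $D$ about $0$, and $\alpha\le d$ is an integer.

**Definition 3.4** (Competitive algorithms). Let $A\ge1$. Consider streams with $\mu_t\equiv0$, $\sigma_t\le D$, and $\xi_t\sim\mathcal N(0,I_\alpha/\alpha)$ on the first $\alpha$ coordinates. An algorithm is *$A$-competitive* if
$$\mathbb E R_T\le A(\Gamma+D+D\Upsilon)$$
on all such streams. It is *weakly $A$-competitive* if this holds whenever the level is also constant.

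The definition concerns a single mean, and it permits a loss of $AD$ per outlier.

## 4. Lower Bounds

We first record the known-variance bounds, which follow Section 4 of Sankararaman et al. (2022).

**Proposition 4.1.** *Let $\sigma\le D$, $\Phi\le\sigma T$ and $\Upsilon\le T/2$. For every algorithm there is a Gaussian stream of constant level $\sigma$, with drift at most $\Phi$ and at most $\Upsilon$ corruptions, on which*
$$\mathbb ER_T\ge c_0\big(\sigma\sqrt T+(\sigma T)^{2/3}\Phi^{1/3}+\sigma\Upsilon\big).$$

The next two theorems allow randomized algorithms. They assume one of the following.

- **(H1)** The algorithm is $A$-competitive and $\Upsilon\ge C_0A^3$.
- **(H2)** The algorithm is weakly $A$-competitive and $\Upsilon\ge C_0A\sqrt T$.

**Theorem 4.2** (Drift and outliers multiply). *Assume (H1) or (H2). Let $0\le\sigma\le D/16$ and $0\le\Phi\le D\Upsilon$. There is a stream with noise $\mathcal N(0,\sigma^2I_\alpha/\alpha)$, drift at most $\Phi$ and at most $\Upsilon$ corruptions, on which*
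$$\mathbb ER_T\ge c_0\Big(D+(D\Upsilon)^{\frac1{\alpha+1}}\Phi^{\frac\alpha{\alpha+1}}\Big).$$

**Theorem 4.3** (Memory). *Assume (H1) or (H2), and let the algorithm have $b\ge1$ bits of memory. Let $0\le\sigma\le D/16$. There is a stream with noise $\mathcal N(0,\sigma^2I_\alpha/\alpha)$, no drift and at most $\Upsilon$ corruptions, on which*
$$\mathbb ER_T\ge c_0\,\frac{D\Upsilon}{Ab}.$$

In both theorems the corruptions are fixed in advance and lie in the first $\Upsilon$ rounds. Under (H1) with $\sigma\le D/T$, they can be placed in any $\Upsilon$ consecutive rounds, at an additional drift of at most $D$. Proofs are in Section 9.

**Remark 4.4** (A bound on the mean is necessary). Let $\Theta=\mathbb R^d$. Suppose an algorithm has expected regret at most $A\sigma\sqrt T$ on every uncorrupted i.i.d. Gaussian stream. The proof of Theorem 4.2 uses competitiveness only on uncorrupted streams, so it applies with every $D$. Hence the worst-case expected regret is infinite already for $\sigma=1$, $\Phi=0$ and $\Upsilon\ge C_0A\sqrt T$.

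**Remark 4.5** (Anti-concentration is necessary). Replace the Gaussian noise in Definition 3.4 by uniform signs. Under (H1) or (H2), the regret is then at least $c_0D\Upsilon$ on a stream with $\sigma=\Phi=0$.

## 5. Natural Approaches That Fail

### 5.1. Estimating the level and plugging it in

One can estimate the level by a robust statistic of recent data and pass it to a known-variance algorithm. Theorem 4.3 limits all such schemes with small memory. If the scheme is competitive and keeps polylogarithmically many bits, it pays nearly $D$ per outlier.

### 5.2. Comparing averages with the current sample

FITNESS (Sankararaman et al., 2022) enlarges its window while the window mean stays within a threshold of $X_t$. For unit variance this threshold is at least a constant times $\log T$, so it cannot resolve moderate shifts.

Take $d=1$ and let the mean jump from $0$ to $1$ at time $T/2$. With high probability the test statistic is always $O(\sqrt{\log T})$. For large $T$ the algorithm therefore outputs the running mean and has linear regret. Theorem 6.2 of that paper would give $\widetilde O(\sqrt T)$ here, so it does not hold as stated. We do not use it.

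## 6. The TWINS Algorithm

We first build a tracker for a given level $\lambda$, with inputs $Y_t$. For each $w=2^j$ with $j\ge1$, cut time into consecutive blocks of length $w$.

For each block $I$, let $z(I)$ be a coordinatewise approximate median. This means that in every coordinate, at least $w/3$ inputs of $I$ are at most $z(I)$ and at least $w/3$ are at least $z(I)$. The deterministic summary of Greenwald and Khanna (2001) finds such a value in one pass, storing $O(\log w)$ inputs and counters per coordinate.

> **Algorithm 1: TRACK$(\lambda)$**
>
> 1. For a block $I$ with predecessor $I^-$, replace each input of $I$ farther than $8L\lambda$ from $z(I^-)$ by $z(I^-)$. Let $m(I)$ be the resulting average.
> 2. At time $t$, set $u_0=Y_t$. Call $j\ge1$ *available* if $2^{j+1}<t$. For such $j$, let $u_j=m(I)$, where $I$ is the last block of length $2^j$ that ended before $t$.
> 3. Put $e_j=L^2\lambda2^{-j/2}$. Return $u_j$ for the largest $j$, zero or available, such that $\|u_i-u_{i-1}\|\le5e_i$ for all $1\le i\le j$.

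TWINS uses the grid of levels, neighbourhood radii and precision
$$\Lambda=\{2^jD/T:0\le j\le\lceil2\log_2T\rceil\},\qquad h(\lambda,k)=\frac{\lambda}{L^4k^{1/\alpha}},\qquad \eta=\frac{D}{3T^2L^5}.$$
Fix $\theta_0\in\Theta$. Let $Q$ project onto the ball of radius $DT$ about $\theta_0$ and then round to the lattice $\theta_0+(\eta/\sqrt d)\mathbb Z^d$. Let $\Pi$ be the projection onto $\Theta$.

> **Algorithm 2: TWINS**, with memory parameter $1\le M\le T$. In round $t$:
>
> 1. Set $Y_t=Q(X_t)$ and feed it to TRACK$(\lambda)$ for every $\lambda\in\Lambda$. If $t\le L$, output $\Pi(Y_t)$ and end the round.
> 2. Let $\rho_t=\max_{1\le i\le L}\|Y_{t-i}-Y_{t-1}\|$. Let $\lambda_t$ be the least element of $\Lambda$ that is at least $2L\rho_t$, or $\max\Lambda$ if there is none.
> 3. *Flag* $t$ if, for some $k\in\{1,2,4,\dots\}$ with $k\le M$, at least $L$ of the last $k$ entries of list $\lambda_t$ lie within $h(\lambda_t,k)$ of $Y_t$.
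> 4. If $t$ is flagged, output $\Pi(Y_t)$. Otherwise output the projection onto $\Theta$ of the value returned by TRACK$(\lambda_t)$.
> 5. Append $Y_t$ to list $\lambda_t$, keeping its last $M$ entries.

### 6.1. Regret Guarantee for TWINS

**Theorem 6.1** (Known level). *Suppose $\sigma>0$ is known. With probability at least $1-\delta$, TRACK$(\sigma)$ run on $Y_t=X_t$ satisfies*
$$R_T\lesssim\sigma\sqrt T+(\sigma T)^{2/3}\Phi^{1/3}+\sigma\Upsilon .$$
*It stores $O(d\log^2T)$ numbers and uses $O(d\log^2T)$ amortized operations per round. The small-ball condition is not needed, and the bound survives rounding the clean inputs to accuracy $\sigma/\sqrt T$.*

**Theorem 6.2** (Unknown level). *For every stream of Definition 3.2, with probability at least $1-\delta$, TWINS satisfies simultaneously for all $\Upsilon$*
$$R_T\ \lesssim\ \Gamma+\sigma\Upsilon+D+(D\Upsilon)^{\frac1{\alpha+1}}\Phi^{\frac\alpha{\alpha+1}}+\frac{D\Upsilon}{M}.$$
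*It stores $O(d(M+L)L)$ numbers of $O(\log(dTL))$ bits each. A round takes $O(d(M+L^2))$ amortized operations and one projection onto $\Theta$.*

Proofs are in Sections 10 and 11.

### 6.2. TWINS is nearly optimal for Gaussian streams

**Corollary 6.3.** *Fix $d$, let $\Theta$ be a ball, and let $\alpha=1$. Let $A$ be a sufficiently large fixed power of $\log T$. Suppose*
$$b\ge A,\qquad C_0A^3\le\Upsilon\le T/2,\qquad \sigma\le D/16,\qquad \Phi\le\sigma T .$$
*Consider Gaussian streams with levels at most $\sigma$, drift at most $\Phi$ and at most $\Upsilon$ corruptions. Among $A$-competitive algorithms with $b$ bits, the least worst-case expected regret is, up to powers of $\log T$,*
$$\sigma\sqrt T+(\sigma T)^{2/3}\Phi^{1/3}+\sigma\Upsilon+D+\sqrt{D\Upsilon\Phi}+\frac{D\Upsilon}{b}.$$

*Proof.* Run TWINS with $\delta=1/T$ and the largest $M$ that fits in memory. Since $R_T\le DT$, the failure event adds at most $D$ to the expected regret. TWINS is $A$-competitive because $\sqrt{D\Upsilon\Phi}\le D\Upsilon+\Phi$. Also $\Phi\le(\sigma T)^{2/3}\Phi^{1/3}$, so Theorem 6.2 gives the upper bound.

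The lower bound combines Proposition 4.1 with Theorems 4.2 and 4.3. If $\Phi>D\Upsilon$, apply Theorem 4.2 with zero drift, and note that $\sqrt{D\Upsilon\Phi}\le\Phi$ is covered by Proposition 4.1. ∎

The new terms matter when the range $D$ is large relative to the noise. Take $\sigma=1$ in two examples.

- If $D=\Phi=\Upsilon=T^{3/4}$, a known level gives regret $\widetilde O(T^{11/12})$. With an unknown level, competitive algorithms pay $\Omega(T^{9/8})$, whatever their memory.
- If $\Phi=0$ and $D=\Upsilon=T^{2/3}$, regret $\widetilde O(T^{2/3})$ is attainable in both cases. It takes polylogarithmic memory with a known level, and $\widetilde\Theta(T^{2/3})$ bits without.

### 6.3. High dimension removes the product term, but not the memory term

If $\alpha\ge\log T$, as for isotropic Gaussian noise with $d\ge\log T$, the product term in Theorem 6.2 is at most $e^2(\Phi+D/T)$. To see this, note that the term increases with $\Phi$, and that $D\Upsilon/\Phi\le T^2$ when $\Phi\ge D/T$. Theorem 4.3 holds for every integer $\alpha\le d$.

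### 6.4. The key idea in TWINS

Among $k$ samples of true level $\lambda$, no ball of radius $h(\lambda,k)$ holds many points. A crowded ball is therefore evidence that the apparent level is false, and TWINS responds by trusting $X_t$.

The adversary can plant neighbours to cause needless flags. However, each planted point is close to only a few benign points, so it causes only a few flags.

Clean points escape flagging only by arriving sparsely or by drifting apart. About $\Upsilon/k+\Phi/h(\lambda,k)$ of them can do so, and each costs at most about $\min\{\lambda,D\}$. Balancing the two terms over $k\le M$ gives the rate. Keeping one list per apparent level lets the algorithm accumulate evidence across separate bursts.

## 7. Conclusions and Future Work

We have determined what it costs not to know the noise level, and how that cost depends on memory. Several gaps remain.

- We have not optimized the logarithmic factors, and our work per round is polylogarithmic rather than constant.
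- The upper and lower memory bounds differ by a factor of $d$.
- For algorithms that are only weakly competitive, the new lower bounds start at $\Upsilon\approx\sqrt T$.
- The term $\sigma\Upsilon$ is shown to be tight only in the worst case over covariances.

Heavy tails and affine-invariant losses are natural next steps.

# APPENDIX

## 8. Proof of Lemma 3.3

Let $\nu_i\le1/\alpha$ be the eigenvalues of $\Sigma$. They sum to one. By convexity,
$$\mathbb Ee^{\|\xi\|^2/4}=\prod_i(1-\nu_i/2)^{-1/2}\le\sqrt2 .$$
Hence $\mathbb P(\|\xi\|>u)\le\sqrt2e^{-u^2/4}\le4e^{-u}$.

For $p>0$, a Gaussian integral and the concavity of the logarithm give
$$\mathbb Ee^{-p\|\xi-x\|^2}\le\prod_i(1+2p\nu_i)^{-1/2}\le(1+2p/\alpha)^{-\alpha/2}.$$
For $u<1$, choose $p$ with $1+2p/\alpha=u^{-2}$. Markov's inequality yields $\mathbb P(\|\xi-x\|\le u)\le e^{pu^2}u^\alpha\le(\sqrt e\,u)^\alpha$. The case $u\ge1$ is trivial. ∎

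## 9. Lower Bound Proofs from Section 4

### 9.1. Proof of Proposition 4.1

We work in one coordinate. On consecutive blocks of length $w$, choose the means $\pm\sigma/(2\sqrt w)$ with independent uniform signs. By Pinsker's inequality, the two laws of a block are within $1/2$ in total variation. Each round therefore costs at least $\sigma/(4\sqrt w)$ in expectation.

The choice $w=T$ has no drift and gives the first term. The choice $w=\lceil(\sigma T/\Phi)^{2/3}\rceil$ has drift at most $\sigma Tw^{-3/2}\le\Phi$ and gives the second. If this $w$ exceeds $T$, the first term already dominates.

For the third term, take the constant means $0$ and $\sigma\Upsilon/(5T)$. Couple the streams so that each round differs with probability at most $\Upsilon/(10T)$. With probability at least $9/10$ they differ in at most $\Upsilon$ rounds. On that event the first stream is an allowed corruption of the second, and they share at least $T/2$ clean rounds. The two regrets then sum to at least $\sigma\Upsilon/10$. ∎

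### 9.2. Notations and Definitions

Put $s=D/8$, $n=\Upsilon$ and $W=\{t_0+1,\dots,t_0+n\}$. Here $t_0=0$, except that any $t_0\le T-n$ is allowed under (H1) when $\sigma\le D/T$.

The *reference stream* has mean zero, level $\sigma$ before $W$, and level $s$ on $W$. On $W$ we write its samples as $G_t+\sigma\xi_t$. The $G_t$ are independent of each other and of the $\xi_t$, with law
$$P=\mathcal N\big(0,(s^2-\sigma^2)I_\alpha/\alpha\big).$$

Call $y$ *visible* if $s/8\le\|y\|\le4s$. Visible points lie in $\Theta$. Since $\sigma\le s/2$, Lemma 3.3 and Markov's inequality give $P(\text{visible})\ge1-\frac14-\frac1{16}\ge\frac23$.

**Lemma 9.1.** *Assume (H1) or (H2), with $C_0$ large enough. Replace $r$ fixed rounds of $W$ in the reference stream by fixed values. The sum of $\mathbb E\|\theta_t\|$ over the remaining rounds of $W$ is at most $sn/200+ADr$.*

*Proof.* Outputs in $W$ do not depend on later rounds, so we may choose the continuation.

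Under (H1), continue with level zero. Then $\bar\sigma T\le D+sn$ and the drift is at most $2s$. Hence $A(\Gamma+D)\le CADn^{2/3}\le sn/200$.

Under (H2), continue with level $s$. Then $A(\Gamma+D)=As(\sqrt T+8)\le sn/200$. ∎

### 9.3. Proof of Theorem 4.2

For $y=(y_t)_{t\in W}$, let $q_t(y)=\mathbb E[\|\theta_t\|\mid G=y]$ on the reference stream. Call $t$ *exposed* if $y_t$ is visible and $q_t(y)\le s/16$. By Lemma 9.1 with $r=0$ and Markov's inequality, the expected number of exposed rounds is at least $(\frac23-\frac{16}{200})n\ge n/2$. Fix $y$ with at least $n/2$ exposed rounds.

Suppose $\Phi>0$, and put
$$x=\frac{\Phi}{12sn}\le1,\qquad h=12s\,x^{1/(\alpha+1)}\le12s.$$
The ball of radius $4s$ in $\mathbb R^\alpha$ can be covered by at most $(12s/h)^\alpha$ balls of radius $h$. For $h\le4s$ this follows from the volume bound $(1+8s/h)^\alpha$, and for $h\ge4s$ one ball suffices. So one of these balls contains $y_t$ for all $t$ in a set $S$ of
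$$m=\big\lceil\tfrac n2\,x^{\alpha/(\alpha+1)}\big\rceil$$
exposed rounds. If $\Phi=0$, let $S$ be a single exposed round and $m=1$.

We now define a stream of constant level $\sigma$. Its mean is $0$ before $W$. From the start of $W$ it is $y_{\min S}$, and at each $t\in S$ it switches to $y_t$. Set $c_t=y_t-\mu_t$ on $W$, and $c_t=0$ elsewhere.

There are at most $n$ corruptions, and the rounds of $S$ are clean. The drift inside $W$ is at most $2h(m-1)\le12snx=\Phi$ when $\Phi>0$, and is zero otherwise. If $t_0>0$, there is one further jump of size at most $D$.

Up to the end of $W$, the observations have the law of the reference stream given $G=y$. Each $t\in S$ therefore has expected loss at least $\|y_t\|-q_t(y)\ge s/16$. The regret is at least $ms/16$. Since $m\ge\max\{1,\frac n2x^{\alpha/(\alpha+1)}\}$, the theorem follows. ∎

For Remark 4.5, take $\sigma=0$ and $G_t=\pm s$. Again at least $n/2$ rounds are exposed for some $y$. At least $n/4$ of them share one value, and we take these as $S$.

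### 9.4. Proof of Theorem 4.3

Let $K=50b$ and $\varepsilon=1/(1600A)$. Draw $a_1,\dots,a_K$ independently from $P$. Independently for each $t\in W$, let $J_t=0$ with probability $1-\varepsilon$, and otherwise let $J_t$ be uniform on $\{1,\dots,K\}$. If $J_t\ge1$, replace $G_t$ by $a_{J_t}$.

Apply Lemma 9.1 conditionally on the replaced rounds and their values, and then average. Since $AD\varepsilon=s/200$,
$$\sum_{t\in W}\mathbb E\big[\|\theta_t\|\mid J_t=0\big]\le\frac{sn}{100(1-\varepsilon)}\le\frac{sn}{99}. \tag{1}$$

Fix $t$, and let $V$ consist of the seed and the state before round $t$. The $a_j$ are independent of each other and of the seed. Therefore
$$\sum_jI(a_j;V)\le I(a_1,\dots,a_K;V)\le b .$$
Given $J_t=0$, the pair $(G_t,V)$ has law $P\otimes\operatorname{Law}(V)$. Given $J_t\ge1$, convexity shows that its relative entropy from this law is at most $b/K$. By Pinsker's inequality, the two conditional laws are within $1/10$ in total variation.

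Let $F_t$ be the event that $G_t$ is visible and $\|\theta_t\|\le s/16$. It is determined by $(G_t,V)$ and the independent noise $\xi_t$. By (1),
$$\sum_{t\in W}\mathbb P(F_t\mid J_t\ge1)\ge\Big(\frac23-\frac{16}{99}-\frac1{10}\Big)n\ge\frac{2n}5 .$$
Hence for some $j\ge1$, the expected number of rounds with $J_t=j$ on which $F_t$ occurs is at least $2\varepsilon n/(5K)$. Fix a realization of all the $a_i$, $J_t$ and $G_t$ for which the conditional expectation is at least this large. The expectation is positive, so $a_j$ is visible.

Take the stream of level $\sigma$ with mean $0$ before $W$ and mean $a_j$ from then on. Set $c_t=G_t-a_j$ on $W$, and $c_t=0$ elsewhere. This stream produces the same observations up to the end of $W$. It has no drift if $t_0=0$, and drift at most $D$ otherwise.

Rounds with $J_t=j$ are clean, and on $F_t$ they cost at least $s/16$. The expected regret is thus at least $\varepsilon sn/(40K)\ge c_0D\Upsilon/(Ab)$. ∎

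## 10. Proof of Theorem 6.1

### 10.1. Notations and Definitions

Write $\varphi(a,t)=\sum_{a<i\le t}\varphi_i$. For $w=2^j$, let $N_j(t)$ be the number of corrupted rounds in $(t-3w,t)$, and put
$$\beta_j(t)=\varphi(t-3w,t)+\lambda N_j(t)/w .$$
We will use
$$\sum_t\varphi(t-3w,t)\le3w\Phi,\qquad \sum_tN_j(t)/w\le3\Upsilon. \tag{2}$$

Define two events, which depend only on the benign stream.

- $\mathcal E_1$: $\|\xi_t\|\le L$ for all $t$.
- $\mathcal E_2$: every block $I$ satisfies $\|\sum_{i\in I}\sigma_i\xi_i\|\le\frac12L^2\sqrt{|I|}\max_{i\in I}\sigma_i$.

### 10.2. Supporting Lemmas

**Lemma 10.1.** $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge1-8Te^{-L}$.

*Proof.* The event $\mathcal E_1$ fails with probability at most $4Te^{-L}$. The truncated vector $\xi_i\mathbf 1(\|\xi_i\|\le L)$ has a mean of norm at most $4(L+1)e^{-L}\le1/T$. After centering, its norm is at most $2L$.

Theorem 3.5 of Pinelis (1994) gives, for independent centered vectors with $\|Z_i\|\le B_i$,
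$$\mathbb P\Big(\Big\|\sum_i Z_i\Big\|>u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_i B_i^2}\Big).$$
Apply it to the centered truncations, multiplied by $\sigma_i$, with $u=3L^{3/2}\sqrt{|I|}\max_I\sigma_i$. Each of the at most $2T$ blocks fails with probability at most $2e^{-L}$. On $\mathcal E_1$ the truncation changes nothing, and $3L^{3/2}+1\le L^2/2$. ∎

**Lemma 10.2.** *Let $\widehat u_t$ be the value returned by TRACK$(\lambda)$ at time $t$.*

*(a) Always $\|\widehat u_t-Y_t\|\le13L^2\lambda$.*

*(b) Suppose $\mathcal E_1\cap\mathcal E_2$ holds and $\|Y_i-\widetilde X_i\|\le\lambda/\sqrt T$ in every clean round. If $t$ is clean and $\sigma_t\le\lambda$, then for every integer $n\ge0$,*
$$\|\widehat u_t-\mu_t\|\lesssim\lambda2^{-n/2}+\lambda t^{-1/2}+\sum_{j=1}^n\beta_j(t).$$

*Proof.* If the selected index is at least $j$, then
$$\|\widehat u_t-u_j\|\le5\sum_{i>j}e_i\le13e_j. \tag{3}$$
Taking $j=0$ proves (a).

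For (b), call an available $j$ *calm* if $\beta_j(t)\le\lambda/(6\sqrt w)$, where $w=2^j$. We claim that a calm $j$ satisfies $\|u_j-\mu_t\|\le2e_j$.

The blocks $I^-$ and $I$ defining $u_j$ lie in $(t-3w,t)$. On this interval the levels are at most $7\lambda/6$, and at most $w/6$ rounds are corrupted. Every $\widetilde X_i$ there, and every clean $Y_i$, lies within $2L\lambda$ of $\mu_t$.

In each coordinate, at least $w/3-w/6$ clean inputs of $I^-$ are at least as far from $\mu_t$ as $z(I^-)$ is. Summing squares over coordinates gives
$$\tfrac w6\,\|z(I^-)-\mu_t\|^2\le w(2L\lambda)^2 .$$
So $\|z(I^-)-\mu_t\|\le6L\lambda$, and no clean input of $I$ is replaced. After the replacement step, each corrupted input is within $16L\lambda$ of its benign value. By $\mathcal E_2$,
$$\|u_j-\mu_t\|\le\varphi(t-3w,t)+\frac{7L^2\lambda}{12\sqrt w}+\frac\lambda{\sqrt T}+\frac{16L\lambda N_j(t)}w\le e_j+16L\beta_j(t)\le2e_j .$$
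This proves the claim. Also $\|u_0-\mu_t\|\le(L+1)\lambda\le2e_0$.

Let $j\ge0$ be maximal such that $1,\dots,j$ are all calm. Since $2e_i+2e_{i-1}\le5e_i$, these indices pass the test. By (3), $\|\widehat u_t-\mu_t\|\le15e_j$. There are three cases.

- If $j\ge n$, then $e_j\le e_n$.
- If $j+1$ is unavailable, then $2^j\ge t/4$, so $e_j\le2L^2\lambda/\sqrt t$.
- Otherwise $j+1\le n$ is available but not calm, so $e_j\le6\sqrt2L^2\beta_{j+1}(t)$. ∎

### 10.3. Concluding the proof of Theorem 6.1

Sum Lemma 10.2(b) over the clean rounds, with $\lambda=\sigma$ and $w=2^n\le T$. By (2),
$$R_T\lesssim\sigma T/\sqrt w+(w-1)\Phi+\sigma\Upsilon .$$
Take the largest power of two with $w\le\min\{T,\max\{1,(\sigma T/\Phi)^{2/3}\}\}$. Here and below, a ratio with zero denominator is read as $\infty$.

For each block length, the algorithm stores $d$ quantile summaries, one median, one running sum and one finished average. This gives the resource bounds. ∎

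## 11. Proof of Theorem 6.2

### 11.1. Notations and Definitions

Outputs lie in $\Theta$, so $R_T\le DT$. If $12L^2(\sigma+\Phi)>DT$, then $R_T\lesssim\bar\sigma+\Phi\le\Gamma$ and the regret bound holds. We therefore assume
$$12L^2(\sigma+\Phi)\le DT. \tag{4}$$
On $\mathcal E_1$, every benign sample then lies within $DT$ of $\theta_0$, so $Q$ moves it by at most $\eta$.

Let $\widetilde\rho_t$ and $\widetilde\lambda_t$ be the values that step 2 would compute on the benign stream. For $t>L$, put $v_t=\varphi(t-L,t)+2L\eta$. Then $\sum_tv_t\lesssim\Phi+D$.

Call $t>L$ *dirty* if some round in $[t-L,t]$ is corrupted, and *quiet* otherwise. At most $(L+1)\Upsilon$ rounds are dirty. A quiet round is clean and has $\lambda_t=\widetilde\lambda_t$.

For $\lambda\in\Lambda$, define the following sets of rounds $t>L$:
$$\begin{aligned}
\mathcal J_\lambda&=\{t:\lambda_t=\lambda\},\\
\mathcal H_\lambda&=\{t:\widetilde\lambda_t=\lambda,\ \sigma_t\ge\lambda/(24L^2)\},\\
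\mathcal B_\lambda&=\{t:t\text{ is dirty, or }v_t>\lambda/(24L^2)\}.
\end{aligned}$$
Since $2L\eta\le\lambda/(48L^2)$ and $\sum_t\varphi(t-L,t)\le L\Phi$,
$$|\mathcal B_\lambda|\le(L+1)\Upsilon+48L^3\Phi/\lambda. \tag{5}$$
Call $t>L$ *regular* if $\lambda_t>D/T$ and $t\notin\mathcal B_{\lambda_t}$.

We need two more events, which again depend only on the benign stream.

- $\mathcal E_3$: for all $t>L$, $\max_{1\le i\le L}\|\widetilde X_{t-i}-\widetilde X_{t-1}\|\ge(\sigma_t-\varphi(t-L,t))/L$.
- $\mathcal E_4$: for all $\lambda\in\Lambda$, all powers of two $k\le M$, and any set of at most $2k$ consecutive elements $t$ of $\mathcal H_\lambda$, no ball of radius $2h(\lambda,k)$ contains $L$ of the points $\widetilde X_t$.

The *good event* is $\mathcal E=\mathcal E_1\cap\dots\cap\mathcal E_4$.

### 11.2. Supporting Lemmas

**Lemma 11.1.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* For $\mathcal E_3$, fix $t$ with $\sigma_t>\varphi(t-L,t)$ and condition on $\widetilde X_{t-1}$. The other $L-1$ samples are independent and have level at least $\sigma_t-\varphi(t-L,t)$. Each falls within the stated distance with probability at most $(\kappa/L)^\alpha\le1/3$. So $\mathcal E_3$ fails with probability at most $T3^{1-L}$.

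For $\mathcal E_4$, fix $\lambda$ and $k$, and write $h=h(\lambda,k)$. List $\mathcal H_\lambda$ as $\tau_1<\tau_2<\cdots$. Whether $t\in\mathcal H_\lambda$ is determined by $\widetilde X_1,\dots,\widetilde X_{t-1}$. Hence for $i'>i$, conditionally on the samples before $\tau_{i'}$, the probability that $\tau_{i'}$ exists and $\|\widetilde X_{\tau_{i'}}-\widetilde X_{\tau_i}\|\le4h$ is at most
$$\Big(\frac{96\kappa L^2h}{\lambda}\Big)^\alpha=\Big(\frac{96\kappa}{L^2}\Big)^\alpha\frac1k\le\frac1{6k}.$$
If a ball violates $\mathcal E_4$, its earliest point $\widetilde X_{\tau_i}$ has $L-1$ of the next $2k$ points within distance $4h$. For fixed $i$, this has probability at most $(2k)^{L-1}(6k)^{1-L}=3^{1-L}$. There are at most $2T^3$ triples $(\lambda,k,i)$.

Together with Lemma 10.1, the total failure probability is at most $17T^3e^{-L}\le\delta$. ∎

From now on we assume $\mathcal E$ and fix arbitrary corruptions. The rest of the argument is deterministic.

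**Lemma 11.2** (The apparent level). *Every quiet round has $\sigma_t\le\lambda_t/2+v_t$. Every regular round has*
$$\lambda_t/(24L^2)\le\sigma_t\le\lambda_t .$$
*For $\lambda>D/T$, the sets $\mathcal J_\lambda$ and $\mathcal H_\lambda$ agree outside $\mathcal B_\lambda$.*

*Proof.* The events $\mathcal E_1$ and $\mathcal E_3$, with the rounding error included in $v_t$, give
$$(\sigma_t-v_t)/L\le\widetilde\rho_t\le3L(\sigma_t+v_t).$$
By (4), $2L\widetilde\rho_t\le DT\le\max\Lambda$. Therefore
$$2(\sigma_t-v_t)\le\widetilde\lambda_t\le\max\{D/T,\ 12L^2(\sigma_t+v_t)\}.$$
The left inequality is the first claim. Substituting $v_t\le\lambda_t/(24L^2)$ gives the second.

A round of $\mathcal J_\lambda\setminus\mathcal B_\lambda$ is regular, so it lies in $\mathcal H_\lambda$. A round of $\mathcal H_\lambda\setminus\mathcal B_\lambda$ is quiet, so it lies in $\mathcal J_\lambda$. ∎

**Lemma 11.3** (Few needless flags). *For $\lambda>D/T$, the number of flagged regular rounds in $\mathcal J_\lambda$ is $\lesssim|\mathcal B_\lambda|$.*

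*Proof.* There are at most $L$ values of $k$, so fix one and write $h=h(\lambda,k)$. Let $U=\mathcal J_\lambda\cup\mathcal H_\lambda$, ordered by time.

Call $t\in U$ *crowded* if more than $k$ of its $2k$ predecessors in $U$ belong to $\mathcal B_\lambda$. Each element of $U$ is such a predecessor of at most $2k$ rounds. So at most $2|\mathcal B_\lambda|$ rounds are crowded.

Let $t$ be regular, not crowded, and flagged through $k$. Since $U\setminus\mathcal B_\lambda\subset\mathcal J_\lambda$, the last $k$ entries of list $\lambda$ come from the $2k$ predecessors of $t$ in $U$. The predecessors outside $\mathcal B_\lambda$ are clean and lie in $\mathcal H_\lambda$. By $\mathcal E_4$ and $\eta\le h$, fewer than $L$ of them have inputs within $h$ of $Y_t$. Thus some predecessor $i\in\mathcal B_\lambda$ has $\|Y_i-Y_t\|\le h$. Charge $t$ to $i$.

The rounds charged to a given $i$ are clean elements of $\mathcal H_\lambda$ among the $2k$ successors of $i$ in $U$. Their inputs lie within $h$ of $Y_i$. By $\mathcal E_4$ again, there are fewer than $L$ of them.

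The total for this $k$ is at most $(L+2)|\mathcal B_\lambda|$. ∎

**Lemma 11.4** (Few hidden clean points). *Let $\lambda>D/T$, and let $k\le M$ be a power of two with $g:=h(\lambda,k)/(3L)\ge\sigma$. The number of unflagged clean rounds in $\mathcal J_\lambda$ is at most*
$$L\big(1+\Phi/g+|\mathcal B_\lambda|/k\big).$$

*Proof.* The hypothesis gives $\sigma\le\lambda/(3L^5)$. By Lemma 11.2, $\mathcal J_\lambda$ contains no regular round, so $\mathcal J_\lambda\subset\mathcal B_\lambda$.

Greedily cut time into intervals on which the mean travels a distance of at most $g$. There are at most $1+\Phi/g$ intervals. Since $\eta\le g$, any two clean inputs in one interval are within
$$g+2L\sigma+2\eta\le3Lg=h(\lambda,k)$$
of each other.

Within each interval, cut the elements of $\mathcal J_\lambda$ into runs of $k$ consecutive elements, the last possibly shorter. There are at most $1+\Phi/g+|\mathcal B_\lambda|/k$ runs in total. In each run, every clean round after the first $L$ clean ones is flagged. ∎

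### 11.3. Concluding the proof of Theorem 6.2

Projection onto $\Theta$ does not increase the distance to $\mu_t$. A clean round that is flagged, or has $t\le L$, therefore costs at most $L\sigma_t+\eta$. By Lemma 10.2(a), every clean round $t>L$ costs at most
$$\min\{D,\ L\sigma_t+\eta+13L^2\lambda_t\}. \tag{6}$$
We divide the clean rounds into five groups. Sums over $\Lambda$ cost a factor of at most $L$.

**Initial rounds.** The rounds $t\le L$ cost $\lesssim\sigma+D\le\Gamma+D$ in total.

**Quiet rounds that are not regular.** Here $\lambda_t=D/T$ or $\lambda_t<24L^2v_t$. By Lemma 11.2 and (6), each costs $\lesssim D/T+v_t$. Their total is $\lesssim D+\Phi$.

**Flagged regular rounds.** In $\mathcal J_\lambda$ each costs $\lesssim\lambda$, and such rounds exist only if $\lambda\le24L^2\sigma$. By Lemma 11.3 and (5), their total is $\lesssim\sigma\Upsilon+\Phi$.

**Unflagged regular rounds.** Lemma 10.2(b) applies with $\lambda=\lambda_t\lesssim\sigma_t$, because $\sigma_t\le\lambda_t$ and $\eta\le\lambda_t/\sqrt T$. Let $w=2^n\le T$. Splitting the sum at $t=w$ gives
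$$\sum_t\frac{\sigma_t}{\sqrt t}\le2(\bar\sigma+\Phi)\sqrt w+\frac{\bar\sigma T}{\sqrt w}\le\frac{3\bar\sigma T}{\sqrt w}+2w\Phi .$$
With (2), the total cost is $\lesssim\bar\sigma T/\sqrt w+w\Phi+\sigma\Upsilon$. The largest power of two with $w\le\min\{T,\max\{1,(\bar\sigma T/\Phi)^{2/3}\}\}$ makes this $\lesssim\Gamma+\sigma\Upsilon$.

**Dirty clean rounds.** There are at most $(L+1)\Upsilon$ of these. By (6), those that are flagged, or have $\lambda_t=D/T$, or have $\lambda_t<3L^5\sigma$, cost $\lesssim\sigma\Upsilon+D$ in total.

Now fix $\lambda>D/T$ with $\lambda\ge3L^5\sigma$, and put $\lambda'=\min\{\lambda,D\}$. Each unflagged clean round in $\mathcal J_\lambda$ costs $\lesssim\lambda'$. Let $k$ be the largest power of two not exceeding
$$\min\Big\{M,\ \Big(\frac{\lambda}{3L^5\sigma}\Big)^{\alpha},\ 1+\Big(\frac{\lambda'\Upsilon}{\Phi}\Big)^{\frac\alpha{\alpha+1}}\Big\}.$$
This minimum is at least one, and its second entry ensures $g\ge\sigma$. By Lemma 11.4 and (5), the cost is
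$$\lesssim\lambda'+\Phi k^{1/\alpha}+\lambda'\Upsilon/k+\Phi .$$
Write $\Psi=(D\Upsilon)^{1/(\alpha+1)}\Phi^{\alpha/(\alpha+1)}$. Since $\alpha\ge1$ and $3L^5\sigma/\lambda\le1$, the choice of $k$ gives
$$\Phi k^{1/\alpha}\le\Phi+\Psi,\qquad \frac{\lambda'\Upsilon}{k}\le2\Big(\frac{D\Upsilon}M+3L^5\sigma\Upsilon+\Psi\Big).$$

Adding the five groups proves the regret bound. The event $\mathcal E$ does not depend on the corruptions, so the bound holds for all of them at once.

For the resource bounds, TWINS stores $|\Lambda|=O(L)$ lists of $M$ inputs, the last $L$ inputs, and $O(dL^2)$ numbers for the trackers. Relative to $\theta_0$, each stored vector is a lattice point of norm at most $DT+\eta$, or a sum of at most $T$ such points. Each coordinate therefore takes $O(\log(dTL))$ bits. Step 3 computes at most $M$ distances, and updating the trackers takes $O(dL^2)$ amortized operations. ∎
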